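# Average-Case Robustness Without Sampling: Multivariate Normal Probabilities in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-case robustness is the probability that a prediction survives random noise on the input. For a linear or linearized classifier under Gaussian noise, it is a multivariate normal CDF with one coordinate per rival class. This CDF is usually evaluated by sampling, and the known deterministic algorithms for general dependence take quasi-polynomial time even at constant additive error. In this work, we give a deterministic polynomial-time approximation scheme for every correlation matrix whose off-diagonal entries are bounded away from +1. The matrix may be dense or singular, and may have many large eigenvalues. The error is relative to the misclassification probability, however small that probability is. With $m$ classes, the running time stays polynomial down to relative error $(\log m)^{-a}$ for any fixed $a$. The result follows from a multiplicative approximation of the distribution of a Gaussian argmax, which also applies to multinomial probit models, prototype classifiers and the expected softmax of Gaussian logits.

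## 1 Introduction

A natural measure of a data point's vulnerability is how often noise changes its predicted label. Han, Srinivas and Lakkaraju (2024) set out to compute this quantity analytically, in place of Monte Carlo sampling. They show that the average-case robustness of a multi-class linear model is

$$p^{\rm robust}_\sigma=\Phi_\Sigma(t):=P(Z_1\le t_1,\dots,Z_m\le t_m),\qquad Z\sim\mathcal N(0,\Sigma).$$

Here $\Sigma$ is the Gram matrix of the unit normals of the $m$ decision boundaries, and $t_i$ is the distance to boundary $i$ divided by the noise scale $\sigma$. Their Taylor and MMSE estimators apply this formula to linearized networks.

However, the formula still has to be evaluated. They observe that the boundaries of trained models are strongly correlated, so they either sample again or use a sigmoid surrogate that ignores $\Sigma$. The obstacle is what they call double counting: one perturbation can cross many boundaries, and the overlaps must be accounted for. This leaves a basic question. *Can average-case robustness be computed in polynomial time, with a guarantee and without sampling?*

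We show that it can for linear models, provided no two unit normals point in nearly the same direction. Our contributions are as follows.

1. We approximate each winning probability $\pi_i$ of a Gaussian argmax to within $\varepsilon(\pi_i+\tau)$, deterministically, in time polynomial in $m$, $1/\tau$ and $\exp(\varepsilon^{-\alpha})$. Here $\alpha>0$ is any fixed constant, and each weight vector must stay a fixed distance from the convex hull of the others (Theorem 1).

2. We deduce a $(1\pm\varepsilon)$-approximation of $1-\Phi_\Sigma(t)$ in time $(m\exp(\varepsilon^{-\alpha}))^{O(1)}$. It holds for every $t$ and every correlation matrix with $\max_{i\ne j}\Sigma_{ij}\le\rho$, where $\rho<1$ is fixed (Corollary 1).

3. We apply the theorem to prototype classifiers, whose decision regions need not be convex, and to the expected softmax of Gaussian logits, where no condition on the correlations is needed (Corollaries 2 and 3).

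To our knowledge, no deterministic polynomial-time algorithm was previously known even for additive error $0.1$ under the stronger assumption $\Sigma\succeq I/2$. Our results concern computational complexity. The exponents are large, and we do not propose the algorithm as a practical replacement for sampling.

## 2 Related Work

**Gaussian probabilities by sampling.** Standard numerical methods for $\Phi_\Sigma$ are randomized (Genz, 1992; Botev, 2017). The method of Karp and Luby (1983) estimates $1-\Phi_\Sigma(t)$ to relative error $\varepsilon$ in randomized time polynomial in $m$ and $1/\varepsilon$. Closed-form surrogates for the expected softmax are studied by Daunizeau (2017) and Mucsányi et al. (2025).

**Deterministic algorithms.** Pseudorandom generators for polytopes (Harsha et al., 2012; Chattopadhyay et al., 2019; O'Donnell et al., 2019) give additive error $\varepsilon$ for arbitrary $\Sigma$ in time $\exp(\mathrm{poly}(\log m,1/\varepsilon))$. Meka (2015) approximates the expected supremum of a Gaussian process to relative error $\varepsilon$ in time $m^{\tilde O(1/\varepsilon^2)}$. Constant relative accuracy does not determine the CDF, since the maximum of $m$ independent Gaussians has relative fluctuations of order $1/\log m$. Barvinok (2026) gives quasi-polynomial algorithms for Gaussian integrals with sparse dependencies.

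**Derandomization techniques.** Our outline follows the DNF counting algorithms of Luby and Veličković (1996) and Gopalan et al. (2013). They split the randomness into blocks and replace one block at a time, and the latter obtain time $n^{\tilde O(\log\log n)}$. Sums of small pseudorandom Gaussian steps appear in Kane (2011), and moment-matching projections in Kothari and Meka (2015). To reach polynomial time we add three ingredients: a moment bound for near-ties, steps clipped in score space, and a recursion that discards classes as the noise shrinks.

**Near-maximizers of Gaussian vectors.** Belloni et al. (2024) prove anti-concentration for differences of maxima under conditions on pairwise correlations. Ota (2026) and the preprint arXiv:2612.44832 bound sets of near-maximizers. Lemma 1 is in this spirit, and its bound scales with the winning probability of a designated class. Its proof is a Gaussian version of the encoding arguments of Razborov (1995) and Lovett et al. (2020).

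## 3 Deterministic Average-Case Robustness Estimation

We first state the problem in terms of a Gaussian argmax. We then replace the noise by a sum of discrete steps and define the estimator.

### 3.1 Notation and Preliminaries

Let $w_1,\dots,w_m$ lie in the unit ball of $\mathbb R^d$, and let $W$ be the matrix with these rows. Put $Z=WG$, where $G\sim\mathcal N(0,I_d)$. We write $\gamma$ for the law of $G$, and $\bar\Phi$ for the upper tail of the scalar standard normal.

A *score vector* is an element $x\in(\mathbb R\cup\{-\infty\})^m$ with at least one finite entry. Classes with finite scores are *active*. The vector $x_J$ is $x$ with the scores outside $J$ set to $-\infty$. The winner $\mathrm{win}(x)$ is the smallest index attaining $\max_jx_j$.

**Definition 1.** The **winning probability** of class $i$ at $y$ under noise $Y$ is

$$\pi_i^Y(y)=P(\mathrm{win}(y+Y)=i).$$

We write $\pi_i=\pi_i^Z$.

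For a linear model with biases $b_j$ and input $\mathbf x$, take $y_j=(\langle w_j,\mathbf x\rangle+b_j)/\sigma$. Average-case robustness is then the winning probability of the predicted class. The numbers $\pi_i(y)$ are also the choice probabilities of the multinomial probit model.

**Definition 2.** Class $i$ is **$\kappa$-exposed** if there is a unit vector $v_i$ such that $\langle w_i-w_j,v_i\rangle\ge\kappa$ for all $j\ne i$.

Equivalently, $w_i$ is at distance at least $\kappa$ from the convex hull of the other vectors. Unit vectors with pairwise inner products at most $\rho$ are $(1-\rho)$-exposed, with $v_i=w_i$. Throughout, we assume that **all classes except at most one are $\kappa$-exposed**, and we call these classes exposed.

We fix $\kappa,\alpha\in(0,1]$, and implied constants depend only on them. Running times count arithmetic operations and comparisons on reals, including evaluations of $\sqrt{\cdot}$, $\exp$, $\log$ and $\bar\Phi$.

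**Parameters.** Fix an even integer $k\ge23+10/\alpha$ and the constants

$$c_0=2(4/\kappa)^{2k+2},\qquad s=\frac1{48c_0\sqrt{2(k+4)}}.$$

Given tolerances $\varepsilon,\tau\in(0,1)$, set

$$L=\max\{L_0,\log m,\log(1/\tau),\varepsilon^{-\alpha}\},\qquad q=\lfloor L^{1/10}\rfloor,\qquad \ell=\log q,$$

where $L_0$ is a sufficiently large constant. For $\Lambda>0$, put $B_\Lambda=\sqrt{2(k+4)\Lambda}$. Our time budget is $d\,e^{O(L)}$.

### 3.2 Robustness Estimation via Small Noise Steps

A small perturbation can only make a class win if that class is already near the top. Define the *contenders* and their count by

$$\mathcal C_h(x)=\{j:x_j\ge\max\nolimits_l x_l-h\},\qquad N_{i,h}(x)=|\mathcal C_h(x)|\,\mathbf 1\{i\in\mathcal C_h(x)\}.$$

If $|z_j|\le h/2$ for every active $j$, the triangle inequality gives, for all $h'\ge0$,

$$\mathrm{win}(x+z)=\mathrm{win}(x_{\mathcal C_h(x)}+z),\qquad \mathcal C_{h'}(x)\subseteq\mathcal C_{h'+h}(x+z).\tag{1}$$

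The first lemma controls double counting by bounding the number of contenders.

**Lemma 1 (Few contenders).** *Let $i$ be exposed, $\Lambda\ge1$ and $h>0$. If $y$ has at most $e^\Lambda$ active classes, then*

$$\mathbb E\,N_{i,h}(y+Z)^k\le2^k\left(e^{c_0(h\sqrt\Lambda+h^2)}\,\pi_i(y)+e^{-\Lambda}\right).$$

*Proof Idea.* Given a list of contenders starting with $i$, translate the noise along their exposing directions by geometrically decreasing amounts. Class $i$ then wins, and the whole list can be read back from the translated point. Different lists therefore occupy disjoint parts of the region where $i$ wins.

The proofs of all statements are in Appendix A. By Lemma 1, a small step only has to imitate Gaussian noise on a few classes at a time. Such a step can have very few atoms.

**Lemma 2 (A discrete step).** *In time $d\,e^{O(L)}$, one can deterministically compute the law of a random vector $\xi\in[-B_\ell,B_\ell]^m$ with $q^{O(1)}$ atoms such that*

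$$|\pi_i^\xi(y)-\pi_i(y)|=O(q^{-k})$$

*for every $i$ and every $y$ with at most $q$ active classes.*

*Proof Idea.* Reduce the dimension until all intersections of $q$ halfspaces from a fine net can be listed within the time budget. Choose points that pass all these tests, and then clip each score.

**Remark.** After clipping, $\xi$ need not lie in the range of $W$, so it need not correspond to any perturbation of the input. Clipping lets us use steps of variance of order $\log L/L$. We then need $O(L/\log L)$ steps with $L^{O(1)}$ choices each, which is $e^{O(L)}$ choices in total.

For $\ell\le\Lambda\le2L$, take independent copies $\xi^{(j)}$ of $\xi$ and put

$$T_\Lambda=\left\lceil\frac{\Lambda}{s^4\ell}\right\rceil,\qquad S_\Lambda=\sqrt{\frac{1-s^2}{T_\Lambda}}\;\sum_{j=1}^{T_\Lambda}\xi^{(j)}.$$

The vector $S_\Lambda$ has $q^{O(T_\Lambda)}=e^{O(\Lambda)}$ atoms. It can replace all but a fraction $s^2$ of the noise variance.

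**Lemma 3 (Replacing most of the noise).** *Let $X=S_\Lambda+sZ$, with independent summands. If $i$ is exposed and $y$ has at most $e^\Lambda$ active classes, then*

$$|\pi_i^X(y)-\pi_i(y)|=O(q^{12-k})\left(\pi_i(y)+e^{-\Lambda}\right).$$

*Proof Idea.* Exchange one step at a time. The Gaussian noise that remains keeps the number of contenders small by Lemma 1, and Lemma 2 handles those contenders.

#### 3.2.1 The Pruned Tree Estimator

It remains to remove the residual noise $sZ$. Repeating Lemma 3 with $\Lambda\approx L$ at each of about $\log L$ noise scales would cost $e^{O(L\log L)}$. However, most classes can no longer win once $S_\Lambda$ is fixed. We discard them and halve $\Lambda$.

**Definition 3.** For $\Lambda\in\{\ell,2\ell,4\ell,\dots\}$ with $\Lambda<2L$, and $y$ with at most $e^\Lambda$ active classes, define $\hat\pi_i^\ell(y)=\pi_i^\xi(y)$ and, for $\Lambda>\ell$,

$$\hat\pi_i^\Lambda(y)=\mathbb E\left[\mathbf 1\{|J|\le e^{\Lambda/2}\}\;\hat\pi_i^{\Lambda/2}(x_J/s)\right],\qquad x=y+S_\Lambda,\quad J=\mathcal C_{2sB_\Lambda}(x).$$

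The **pruned tree estimator** is $\hat\pi_i=\hat\pi_i^{\Lambda_*}$, where $\Lambda_*$ is the level in $[L,2L)$.

Every expectation in this definition is a finite weighted sum, which the algorithm evaluates exactly.

**Theorem 1.** *Suppose all classes except at most one are $\kappa$-exposed. For every $y$ and all $\varepsilon,\tau\in(0,1)$, the pruned tree estimator is computed deterministically in time*

$$d\cdot\left(m\,\tau^{-1}\exp(\varepsilon^{-\alpha})\right)^{O(1)}.$$

*For every exposed class $i$, its **estimation error** satisfies*

$$|\hat\pi_i(y)-\pi_i(y)|\le\varepsilon\,(\pi_i(y)+\tau).$$

*Proof Idea.* We must show that branches with too many contenders contribute little to $\pi_i$. On such a branch, raising the scores of a sparse random set of classes is likely to overturn a win by $i$. This test can be written in terms of winning probabilities, so Lemma 3 transfers it to Gaussian noise, where Lemma 1 applies. The levels cost $e^{O(\Lambda_*)}e^{O(\Lambda_*/2)}\cdots=e^{O(L)}$ together.

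## 4 Case Studies

**Linear and linearized classifiers.** The first application answers the question in the introduction.

**Corollary 1.** *Fix $\rho\in[0,1)$ and $\alpha\in(0,1]$. Given an $m\times m$ correlation matrix with $\Sigma_{ij}\le\rho$ for $i\ne j$, a vector $t\in\mathbb R^m$ and $\varepsilon\in(0,1)$, one can deterministically compute $\hat p$ with*

$$|\hat p-\Phi_\Sigma(t)|\le\varepsilon\,(1-\Phi_\Sigma(t))$$

*in time $(m\exp(\varepsilon^{-\alpha}))^{O(1)}$.*

Taking $\alpha=1/a$ gives time $m^{O(1)}$ for $\varepsilon=(\log m)^{-a}$, for any fixed $a\ge1$. The corollary also evaluates the CDF in the Taylor and MMSE estimators once their linearization is given. It does not bound the error of that linearization.

**Prototype classifiers.** Partition the $m$ indices into sets $I_c$, and let label $c$ have logit $\max_{j\in I_c}(\langle w_j,\mathbf x\rangle+b_j)$. An example is nearest-neighbor classification among unit vectors with pairwise inner products at most $\rho$. The decision regions can be non-convex and disconnected.

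**Corollary 2.** *Suppose every $w_j$ is $\kappa$-exposed. The probability $p_c$ of each label under isotropic Gaussian input noise can be computed to within $\varepsilon(p_c+\tau)$, in the time of Theorem 1.*

**Expected softmax.** Replacing the argmax by a softmax removes the need for any geometric assumption.

**Corollary 3.** *Let $V$ be a Gaussian vector in $\mathbb R^m$ with arbitrary mean, arbitrary correlations and coordinate variances at most $v$. Each $p_i=\mathbb E\,\mathrm{softmax}_i(V)$ can be computed deterministically to within $\varepsilon(p_i+\tau)$ in time $(m\,e^v\,\tau^{-1}\exp(\varepsilon^{-\alpha}))^{O(1)}$.*

The dependence on $m$ remains polynomial for variances of order $\log m$.

## 5 Conclusion

When the decision boundaries are separated in angle, the double counting problem can be solved deterministically in polynomial time, with error relative to the misclassification probability. Two questions remain open here. The first is whether the separation can be removed. Our exponent grows as $\rho\to1$, and Lemma 1 fails when many weight vectors nearly coincide. The second is whether the factor $\exp(O(\varepsilon^{-\alpha}))$ can be made polynomial in $1/\varepsilon$.

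## A Appendix: Proofs

We use two standard algorithmic results.

**Dimension reduction** (Engebretsen et al., 2002). Given $m\ge2$ points in $\mathbb R^d$ and $\zeta\in(0,1)$, one can deterministically find, in time $d\cdot\mathrm{poly}(m,1/\zeta)$, a linear map into dimension $O(\zeta^{-2}\log m)$ that preserves their pairwise distances up to a factor $1+\zeta$.

**Derandomized sampling** (Hoeffding's bound with the pessimistic estimators of Raghavan, 1988). Given a distribution on $N$ points, $M$ events and $\eta\in(0,1)$, one can deterministically find, in time $\mathrm{poly}(N,M,1/\eta)$, a multiset of $O(\eta^{-2}\log 2M)$ points that gives every event its probability to within $\eta$.

### A.1 Proof of Lemma 1

We may assume that $i$ is active. Consider a list $\mathbf j=(j_0,\dots,j_k)$ of active exposed classes with $j_0=i$, allowing repetitions. Let

$$F_{\mathbf j}=\{g\in\mathbb R^d:\ j_0,\dots,j_k\in\mathcal C_h(y+Wg)\}.$$

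When $i$ is a contender, at least half of the contenders are exposed. Hence

$$\mathbb E\,N_{i,h}(y+Z)^k\le2^k\sum_{\mathbf j}\gamma(F_{\mathbf j}).$$

Put $\lambda=4/\kappa\ge4$ and $r_p=h\lambda^{k+1-p}$ for $0\le p\le k$. For $g\in F_{\mathbf j}$, define

$$g_p=g+\sum_{p'\ge p}r_{p'}v_{j_{p'}}.$$

In the score vector $y+Wg_p$, class $j_p$ leads every other class by at least

$$\kappa r_p-h-2\sum_{p'>p}r_{p'}\ \ge\ 4h\lambda^{k-p}-2h\sum_{a=0}^{k-p}\lambda^a\ >\ 0.$$

So $g_0$ determines the list. Its winner is $j_0$, subtracting $r_0v_{j_0}$ gives $g_1$, whose winner is $j_1$, and so on. Writing $u_{\mathbf j}=\sum_pr_pv_{j_p}$, the sets $F_{\mathbf j}+u_{\mathbf j}$ are therefore disjoint subsets of the region where $i$ wins. Thus

$$\sum_{\mathbf j}\gamma(F_{\mathbf j}+u_{\mathbf j})\le\pi_i(y).$$

We have $\|u_{\mathbf j}\|\le r:=2h\lambda^{k+1}$. Put $R=\sqrt{2(k+1)\Lambda}$. When $\langle g,u_{\mathbf j}\rangle\le rR$, the Gaussian density at $g$ is at most $e^{rR+r^2/2}$ times the density at $g+u_{\mathbf j}$. The remaining points $g$ have measure at most $e^{-R^2/2}$. Hence

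$$\gamma(F_{\mathbf j})\le e^{rR+r^2/2}\,\gamma(F_{\mathbf j}+u_{\mathbf j})+e^{-(k+1)\Lambda}.$$

Sum over the at most $e^{k\Lambda}$ lists, and use $rR+r^2/2\le c_0(h\sqrt\Lambda+h^2)$. ∎

### A.2 Proof of Lemma 2

Put $\zeta=q^{-2k-5}$ and $n=q^8$. The construction does not depend on $y$. In the analysis, $J$ is the active set of $y$, so $|J|\le q$.

**Step 1: Reduction to dimension $q^{O(1)}$.** Apply dimension reduction to $0,w_1,\dots,w_m$, with accuracy a small constant multiple of $\zeta$. This gives vectors $w_j'\in\mathbb R^D$ whose inner products are within $\zeta$ of the original ones. Since $\log m\le L=O(q^{10})$, we may take $q\le D=q^{O(1)}$.

The two Gram matrices $\Gamma,\Gamma'$ on $J$ satisfy $\|\Gamma-\Gamma'\|_{\rm op}\le q\zeta$. So each of $\mathcal N(0,\Gamma)$ and $\mathcal N(0,\Gamma')$ can be turned into $\mathcal N(0,\Gamma+q\zeta I)$ by adding independent Gaussian noise with coordinate variances at most $2q\zeta$.

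Any two of the $w_j$ are at least $\kappa$ apart, since one of them is exposed. Under either law, the difference of two scores therefore has density $O(1)$. The added noise changes the order of a given pair with probability $O(\sqrt{q\zeta})$. Hence replacing $w$ by $w'$ changes each winning probability by $O(q^2\sqrt{q\zeta})=O(q^{-k})$.

**Step 2: Reduction to dimension $n$.** We construct a random $D\times n$ matrix $A$ with $q^{O(1)}$ atoms whose joint moments up to degree $2k$ are those of independent standard Gaussians. Append the entries one at a time, each distributed as the $(k+1)$-point Gauss–Hermite rule. After each entry, use Carathéodory elimination to keep at most $\binom{Dn+2k}{2k}$ atoms without changing these moments. This takes time $q^{O(1)}$.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$ and independent of $A$. We claim that, for every $q\times D$ matrix $\Pi$ with orthonormal rows and every Borel set $F\subseteq\mathbb R^q$,

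$$|P(\Pi A\omega\in F)-P(\mathcal N(0,I_q)\in F)|=O(q^{-k}).\tag{2}$$

The left side would be zero if $A$ were Gaussian. Put $\Theta=(\Pi A)(\Pi A)^\top/n$ and $\chi=\sqrt n(\omega_1,\dots,\omega_q)$. By rotation invariance,

$$P(\Pi A\omega\in F\mid A)=H(\Theta),\qquad H(\Theta):=P(\Theta^{1/2}\chi\in F).$$

For $\Theta\succ0$, the density of $\Theta^{1/2}\chi$ at $x$ is

$$f_\Theta(x)=c_{n,q}(\det\Theta)^{-1/2}(1-u/n)_+^\nu,\qquad u=x^\top\Theta^{-1}x,\quad\nu=\frac{n-q-2}2.$$

Since $\nu>k$ and the support is bounded, $H$ is $C^k$ on positive definite matrices.

Take $\Theta=I+\theta\Delta$, where $\Delta$ is symmetric, $\|\Delta\|_F=1$ and $|\theta|\le1/2$. For $1\le j\le k$,

$$|\partial_\theta^j\log\det\Theta|=O(q),\qquad|\partial_\theta^ju|=O(u),\qquad\left|\partial_u^j(1-u/n)_+^\nu\right|\le(1-u/n)_+^{\nu-k}.$$

The chain and product rules give $|\partial_\theta^jf_\Theta|\le O(q^k)\big(\frac{1+u}{1-u/n}\big)^kf_\Theta$ where $u<n$, and the derivatives vanish elsewhere. Under $f_\Theta$, the variable $u$ has the law of $nU/(U+U')$, where $U\sim\chi^2_q$ and $U'\sim\chi^2_{n-q}$ are independent. So $\frac{1+u}{1-u/n}$ has the law of $1+(n+1)U/U'$, whose $k$th moment is $O(q^k)$. It follows that $|\partial_\theta^jH(I+\theta\Delta)|=O(q^{2k})$.

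Let $H_0$ be the Taylor polynomial of $H$ at $I$, of degree $k-1$. Then for every $\Theta\succeq0$,

$$|H(\Theta)-H_0(\Theta)|\le O(q^{2k})\,\|\Theta-I\|_F^k.$$

For $\|\Theta-I\|_F\le1/2$ this is Taylor's theorem. Otherwise it follows from $0\le H\le1$ and the derivative bounds at $I$.

As $k$ is even, both $H_0(\Theta)$ and $\|\Theta-I\|_F^k$ are polynomials of degree at most $2k$ in $A$. Their expectations are therefore the same as for Gaussian $A$. In that case each entry of $\Theta-I$ has $k$th moment $O(n^{-k/2})$, so $\mathbb E\|\Theta-I\|_F^k=O(q^kn^{-k/2})$. The error in (2) is thus $O(q^{3k}n^{-k/2})=O(q^{-k})$.

**Step 3: Discretizing the sphere.** We replace $\omega$ by a vector $\omega'$ with $q^{O(1)}$ atoms that preserves, to within $O(q^{-k})$, the probability of every intersection of at most $q$ open or closed halfspaces. We use the fact that a slab of width $O(\zeta)$ has spherical measure $O(\sqrt n\,\zeta)$. So $q$ such slabs have total measure $O(q^{-k})$.

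First, round each coordinate of a standard Gaussian vector in $\mathbb R^n$ to the nearest point of $\zeta(\mathbb Z+\frac12)\cap[-n,n]$, and normalize. The result $\omega''$ has $q^{O(n)}$ atoms. It can be coupled to lie within $O(\zeta)$ of $\omega$, except with probability $e^{-\Omega(n)}$. By the slab bound, it has the required accuracy.

Next, consider the halfspaces with normal in a $\zeta$-net of the sphere and offset in $\zeta\mathbb Z\cap[-3,3]$. Using a normalized grid as the net, there are $q^{O(n)}$ of them. On the sphere, any halfspace lies between two of these that differ by a slab of width $O(\zeta)$. So it suffices to preserve their intersections of size at most $q$, of which there are

$$q^{O(nq)}=e^{O(q^9\log q)}=e^{O(L)}.$$

Apply derandomized sampling to $\omega''$ and these events, with $\eta=q^{-k}$. This gives $\omega'$ in time $e^{O(L)}$.

**Step 4: Clipping.** Take $A$ and $\omega'$ independent, and let $\xi_j$ be $\langle w_j',A\omega'\rangle$ clipped to $[-B_\ell,B_\ell]$.

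Before clipping, the event that $i$ wins is, for fixed $A$, an intersection of at most $q$ halfspaces in $\omega'$. It depends on $A\omega'$ only through its projection onto the span of $\{w_j':j\in J\}$. By Steps 1–3, its probability is $\pi_i(y)+O(q^{-k})$.

Steps 2 and 3 also apply to the events $\{\max_{j\in J}\langle w_j',A\omega'\rangle\le B_\ell\}$ and $\{\min_{j\in J}\langle w_j',A\omega'\rangle\ge-B_\ell\}$. So clipping changes a coordinate in $J$ with probability at most

$$2q\,e^{-B_\ell^2/(2(1+\zeta))}+O(q^{-k})=O(q^{-k}).\qquad∎$$

### A.3 Proof of Lemma 3

**One step.** Let $Z'$ be a copy of $Z$, with $Z,Z',\xi$ independent, and let $0<\delta\le s\sqrt{\ell/\Lambda}$. We first show that, for every $y$ with at most $e^\Lambda$ active classes,

$$\left|\pi_i^{Z+\delta Z'}(y)-\pi_i^{Z+\delta\xi}(y)\right|=O(q^{2-k})\left(\pi_i^{Z+\delta\xi}(y)+e^{-\Lambda}\right).\tag{3}$$

Put $h=2\delta B_\ell$. Then $h\le\ell/(24c_0\sqrt\Lambda)$, so $c_0(h\sqrt\Lambda+h^2)\le\ell$. Write $x=y+Z$, $J=\mathcal C_h(x)$ and $\mu=\pi_i(y)+e^{-\Lambda}$. By Lemma 1,

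$$\mathbb E\,N_{i,ah}(x)^k\le2^kq^{a^2}\mu\qquad\text{for all }a\ge1.\tag{4}$$

We compare three winners:

$$I=\mathrm{win}(x+\delta Z'),\qquad I'=\mathrm{win}(x_J+\delta Z'),\qquad I''=\mathrm{win}(x_J+\delta\xi).$$

By (1), $I''=\mathrm{win}(x+\delta\xi)$.

Condition on $x$. If $i\notin J$, neither $I'$ nor $I''$ equals $i$. If $i\in J$ and $|J|\le q$, Lemma 2 applies to $x_J/\delta$. Otherwise $N_{i,h}(x)>q$. In every case the conditional probabilities of $I'=i$ and $I''=i$ differ by $O(q^{-k})N_{i,h}(x)^k$. So (4) gives

$$|P(I'=i)-P(I''=i)|=O(q^{1-k})\mu.$$

Now suppose exactly one of $I,I'$ equals $i$. Then $I\notin J$. With $j_*=\mathrm{win}(x)$, we have $x_{j_*}-x_I\in(ah,(a+1)h]$ for some integer $a\ge1$. Both $I$ and $i$ then lie in $\mathcal C_{(a+1)h}(x)$. Since $I$ wins, $Z'_I-Z'_{j_*}>ah/\delta=2aB_\ell$.

Given $x$, each difference $Z'_j-Z'_{j_*}$ is a centered Gaussian with variance at most $4$. A union bound over $a$ and $j\in\mathcal C_{(a+1)h}(x)$, followed by (4), gives

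$$|P(I=i)-P(I'=i)|\le\sum_{a\ge1}\mathbb E\,N_{i,(a+1)h}(x)\,\bar\Phi(aB_\ell)\le2^k\mu\sum_{a\ge1}q^{(a+1)^2-(k+4)a^2}=O(q^{-k})\mu.$$

It remains to bound $\mu$. If $i$ wins $y+Z$, then $i\in\mathcal C_h(y+\delta\xi+Z)$ by (1). Lemma 1, applied conditionally on $\xi$, gives

$$\pi_i(y)\le2^k\left(q\,\pi_i^{Z+\delta\xi}(y)+e^{-\Lambda}\right).$$

The last three displays prove (3).

**All steps.** Write $T=T_\Lambda$, $\delta_0^2=(1-s^2)/T$ and $s_j^2=1-j\delta_0^2$. For $0\le j\le T$, let

$$X_j=\delta_0(\xi^{(1)}+\dots+\xi^{(j)})+s_jZ,\qquad a_j=\pi_i^{X_j}(y)+e^{-\Lambda}.$$

Then $X_0=Z$ and $X_T=X$. The vector $s_{j-1}Z$ has the law of $s_jZ+\delta_0Z'$.

Condition on the first $j-1$ steps, divide all scores by $s_j$, and apply (3) with $\delta=\delta_0/s_j$. This is allowed because $\delta\le1/(s\sqrt T)\le s\sqrt{\ell/\Lambda}$. Averaging gives $a_{j-1}=(1+O(q^{2-k}))a_j$. Since $T=O(q^{10})$, we obtain $a_T=(1+O(q^{12-k}))a_0$. ∎

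### A.4 Proof of Theorem 1

Put $\eta=q^{12-k}$. Let $\varepsilon_\Lambda$ be the least number such that

$$|\hat\pi_i^\Lambda(y)-\pi_i(y)|\le\varepsilon_\Lambda\left(\pi_i(y)+e^{-\Lambda}\right)$$

for every exposed $i$ and every $y$ with at most $e^\Lambda$ active classes. Lemma 2 gives $\varepsilon_\ell=O(q^{1-k})$. We show that, for $\Lambda\ge2\ell$,

$$\varepsilon_\Lambda\le2\varepsilon_{\Lambda/2}+O(\eta).\tag{5}$$

Fix such $i$ and $y$, and write

$$h=2sB_\Lambda,\quad x=y+S_\Lambda,\quad J=\mathcal C_h(x),\quad X=S_\Lambda+sZ,\quad Q=e^{\Lambda/2}\ge q,\quad\mu=\pi_i(y)+e^{-\Lambda}.$$

Since $3h=\sqrt\Lambda/(8c_0)$, Lemma 1 gives

$$\mathbb E\,N_{i,3h}(y+Z)^k\le2^kQ^{1/2}\mu.\tag{6}$$

Let $\mathcal G$ be the event that $|Z_j|\le B_\Lambda$ for every active $j$. It is independent of $x$, and $P(\mathcal G^c)\le e^{-(k+3)\Lambda}\le\eta\mu$. On $\mathcal G$, (1) gives

$$\mathrm{win}(y+X)=\mathrm{win}(x_J+sZ),\qquad J\subseteq\mathcal C_{2h}(y+X).\tag{7}$$

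**Step 1: The discarded branches.** We claim that

$$P\big(\mathcal G,\ \mathrm{win}(y+X)=i,\ |J|>Q\big)=O(\eta)\mu.\tag{8}$$

If $i$ wins a score vector $z$, let $M(z)$ be the number of classes $j\ne i$ that would beat $i$ if $z_j$ were raised by $3h$. Otherwise let $M(z)=0$. Always $M(z)\le N_{i,3h}(z)$, and $M(z)\ge|\mathcal C_{2h}(z)|-1$ when $i$ wins.

For $1\le a\le k$, let $R_a$ contain each $j\ne i$ independently with probability $1-e^{-a/Q}$. Class $i$ wins $z+3h\mathbf 1_{R_a}$ exactly when it wins $z$ and $R_a$ avoids the $M(z)$ classes just counted. So for any noise $Y$,

$$\mathbb E\left[1-e^{-aM(y+Y)/Q}\right]=\pi_i^Y(y)-\mathbb E_{R_a}\,\pi_i^Y(y+3h\mathbf 1_{R_a}).$$

Raising rival scores keeps the active set and can only decrease $\pi_i$. By Lemma 3, the right side therefore changes by $O(\eta)\mu$ when $Y=X$ is replaced by $Y=Z$.

The function $\psi(M)=(1-e^{-M/Q})^k$ satisfies

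$$\psi(M)=\sum_{a=1}^k(-1)^{a+1}\binom ka\left(1-e^{-aM/Q}\right),\qquad\psi(M)\le(M/Q)^k.$$

Together with (6), this gives

$$\mathbb E\,\psi(M(y+X))\le Q^{-k}\,\mathbb E\,N_{i,3h}(y+Z)^k+O(\eta)\mu=O(\eta)\mu.$$

On the event in (8), we have $M(y+X)\ge Q-1\ge Q/2$ by (7), so $\psi(M(y+X))\ge3^{-k}$. Markov's inequality proves (8).

Now define

$$\tilde\pi=\mathbb E\left[\mathbf 1\{|J|\le Q\}\,\pi_i(x_J/s)\right].$$

By (7), (8) and the bound on $P(\mathcal G^c)$, we have $|\tilde\pi-\pi_i^X(y)|=O(\eta)\mu$. Lemma 3 then gives

$$|\tilde\pi-\pi_i(y)|=O(\eta)\mu.\tag{9}$$

**Step 2: The retained branches.** Both $\pi_i$ and its estimator vanish when $i$ is inactive. Hence

$$|\hat\pi_i^\Lambda(y)-\tilde\pi|\le\varepsilon_{\Lambda/2}\left(\tilde\pi+Q^{-1}P(i\in J)\right).\tag{10}$$

Let $y^+$ be $y$ with its $i$th score raised by $3h$. If $i\in J$ and $\mathcal G$ holds, then $i$ wins $y^+ +X$ by (7). Also $\pi_i(y^+)\le P(i\in\mathcal C_{3h}(y+Z))$. Using independence and $P(\mathcal G)\ge1/2$, then Lemma 3, then (6), we get

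$$P(i\in J)\le2\pi_i^X(y^+)\le4\left(\pi_i(y^+)+e^{-\Lambda}\right)=O(Q^{1/2})\mu.$$

So the right side of (10) is at most $\varepsilon_{\Lambda/2}(1+O(\eta)+O(q^{-1/2}))\mu\le2\varepsilon_{\Lambda/2}\,\mu$. Combining this with (9) proves (5).

**Step 3: Total error and time.** Iterating (5) gives

$$\varepsilon_{\Lambda_*}=O(\eta\Lambda_*/\ell)=O(q^{22-k})=O(q^{-1-10/\alpha}).$$

For $L_0$ large enough, this is at most $L^{-1/\alpha}\le\varepsilon$. Since $m\le e^{\Lambda_*}$ and $e^{-\Lambda_*}\le\tau$, the error bound follows.

A call at level $\Lambda$ enumerates $e^{O(\Lambda)}$ sequences of atoms and makes at most one recursive call for each. The levels sum to less than $4L$, so there are $e^{O(L)}$ calls. Including Lemma 2, the total time is $d\,e^{O(L)}$. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** Factor $\Sigma$ as the Gram matrix of unit vectors $w_1,\dots,w_m\in\mathbb R^m$, and give them scores $y_i=-t_i$. Add a class with $w_0=0$ and $y_0=0$. Every class $i\ge1$ is $\kappa$-exposed with $\kappa=1-\rho$, and

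$$p:=1-\Phi_\Sigma(t)=\sum_{i\ge1}\pi_i(y).$$

It suffices to estimate $p$ to relative error $\varepsilon$. Let $K=\max\{m,1/\varepsilon,K_0\}$ for a large constant $K_0$. Put $t_0=\sqrt{16\log K/\kappa}$ and $t_*=\min_{i\ge1}t_i$.

If $t_*\le t_0$, then $p\ge\bar\Phi(t_0)=K^{-O(1)}$. Apply Theorem 1 with tolerances $\varepsilon/2$ and $\bar\Phi(t_0)/m$, and sum the estimates. The error is at most $\frac\varepsilon2(p+\bar\Phi(t_0))\le\varepsilon p$. The time is as claimed because $1/\varepsilon=O(\exp(\varepsilon^{-\alpha}))$.

If $t_*>t_0$, estimate $p$ by $\sum_{i\ge1}\bar\Phi(t_i)$. By Bonferroni's inequality, the error is at most

$$\sum_{i<j}P(Z_i+Z_j>2t_*)\le m^2e^{-t_*^2/(1+\rho)}.$$

We have $p\ge\bar\Phi(t_*)\ge e^{-t_*^2/2}/(4t_*)$ and $\frac1{1+\rho}-\frac12\ge\frac\kappa4$. So the relative error is at most

$$4m^2t_*e^{-\kappa t_*^2/4}\le4t_0K^{-2}\le1/K\le\varepsilon.\qquad∎$$

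**Corollary 2.** Take $y_j=(\langle w_j,\mathbf x\rangle+b_j)/\sigma$. Ties have probability zero, so $p_c=\sum_{j\in I_c}\pi_j(y)$. Apply Theorem 1 with $\tau/m$ in place of $\tau$, and sum. ∎

**Corollary 3.** By the Gumbel-max identity, $p_i$ is the probability that $i$ wins after independent standard Gumbel variables are added to $V$. We approximate each Gumbel variable by a maximum of Gaussians.

Let $\beta^2=v+C\log(2m/(\varepsilon\tau))$ for a large constant $C$, and let $n=\lceil e^{\beta^2}\rceil$. With independent standard Gaussians $G_{jl}$, put

$$H_j=\max_{1\le l\le n}\left(\beta G_{jl}-\beta^2/2-\log l\right).$$

For $a>0$, let $U=ae^{\beta G_{11}-\beta^2/2}$ and $r_l=P(U>l)$. Then $P(H_j\le-\log a)=\prod_{l\le n}(1-r_l)$, while the Gumbel CDF at $-\log a$ is $e^{-a}$.

Suppose $a\le\beta^2$. The lognormal moments satisfy

$$\mathbb EU=a,\qquad\mathbb EU^{1/2}\le\beta e^{-\beta^2/8},\qquad n^{-1/2}\,\mathbb EU^{3/2}\le\beta^3e^{-\beta^2/8}.$$

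Comparing $\sum_lr_l$ with $\int_0^\infty P(U>u)\,du$ gives

$$0\le a-\sum_{l\le n}r_l\le\mathbb E\min(U,1)+\mathbb E(U-n)_+\le2\beta^3e^{-\beta^2/8}.$$

Moreover,

$$\Big|\prod_l(1-r_l)-e^{-\sum_lr_l}\Big|\le\sum_lr_l^2\le ar_1\le\beta^3e^{-\beta^2/8}.$$

For $a>\beta^2$, both CDFs are at most $4\beta^3e^{-\beta^2/8}$ by monotonicity. So they differ by at most $\zeta:=4\beta^3e^{-\beta^2/8}$ everywhere.

Given all other variables, the event that $i$ wins is a half-line in any one added variable. Replacing the Gumbel variables by the $H_j$, one at a time, therefore changes $p_i$ by at most $m\zeta\le\varepsilon\tau/4$.

Write $V_j=y_j+\langle u_j,G\rangle$ with $\|u_j\|^2\le v$. The modified problem is a Gaussian argmax over the $mn$ pairs $(j,l)$. After dividing all scores by $\sqrt2\beta$, its weight vectors are $(u_j,\beta e_{jl})/(\sqrt2\beta)$. They lie in the unit ball, and each is $1/\sqrt2$-exposed in the direction $e_{jl}$.

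Apply Theorem 1 with tolerances $\varepsilon/2$ and $\tau/n$, and sum over $l$. The total error is at most $\frac\varepsilon2(p_i+m\zeta+\tau)+m\zeta\le\varepsilon(p_i+\tau)$. The time is as claimed because $n=(2me^v/(\varepsilon\tau))^{O(1)}$. ∎
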